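# The Exact Dimension-Free Rate of Optimal Output Consensus of Heterogeneous Linear Multi-Agent Systems Over Directed Networks With Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best dimension-free exponential rate of optimal output consensus on every strongly connected digraph with positive link delays. The local costs are smooth and strongly convex, and each agent measures its gradient only at its current output. Inputs and link capacities are unconstrained. The optimal rate $\alpha^*$ is the threshold of a convex feasibility problem that involves only the delays and the curvature bounds. For commensurate delays, this problem is a finite semidefinite program. Every rate below $\alpha^*$ is achieved by a distributed sampled-data controller, designed offline, for all controllable linear agents that can hold constant outputs, including non-minimum-phase agents. Conversely, as the output dimension grows, no controller with bounded outputs and output speeds guarantees a rate above $\alpha^*$, even if it is nonlinear, time-varying and free to send arbitrary messages. Closed forms are obtained for two-way trees and for directed rings whose agents have curvature intervals of equal length.

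## I. Introduction

In the optimal output consensus (OOC) problem, dynamic agents must bring their outputs to the minimizer of a sum of private costs. Controllers for linear agents on undirected graphs are given in [2], [3], and integrators on unbalanced digraphs are treated in [4]. Zhang, Liu, Ji and Wang [1] obtain exponential convergence for heterogeneous linear agents on unbalanced digraphs, with gradients measured at the actual outputs. Their simulations become faster as the gains increase. This raises the question of how fast OOC can be, and whether the limit comes from the agents, the imbalance or the costs. The question is meaningful once information needs time to cross a link. Convergence under such delays can be secured by passivity [5], but the best exponent is a separate matter.

For a single cost in high dimension, the exact first-order rate is known [6], [7]. For networks, the available bounds are less precise. Lower bounds on the number of communication rounds are proved in [8] for algorithms that obey a linear span condition. In a similar model, the complexity is determined up to constant factors in [9], in terms of the diameter and the global condition number, or for the worst graph with a given spectral gap; see also [10]. These results do not give the optimal exponent for a prescribed network and prescribed local curvature bounds. Exact rates are available within particular families of linear algorithms [11], [12]. Recently, algorithms for networks with delays have been synthesized in [13] by nonconvex local search or by alternating semidefinite programs, which does not certify global optimality.

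This paper finds the optimal exponent for each network. Its contributions are as follows.

1) A number $\alpha^*$ is defined from the delays and the curvature bounds alone, and every smaller rate is achieved by a distributed controller (Theorem 1). The agents need only be controllable and able to hold constant outputs. Their poles and zeros, and the imbalance of the graph, cost nothing in rate.

2) In large output dimension, no controller guarantees a larger rate, subject to mild bounds on the size and speed of the outputs (Theorem 2). No linearity, span condition or restriction on messages is assumed.

3) For commensurate delays, $\alpha^*$ is computable by semidefinite programming and bisection. For two-way trees, and for directed rings with equal curvature gaps, it solves an explicit scalar equation.

Several tools are borrowed. The hard costs generalize Nesterov's chain [14]. They are hidden by dead zones and a random rotation, as in [15], [16]. The convergence proof is a weighted circle-criterion argument in the spirit of [17]. That periodic control can remove the obstruction of finite zeros is classical [18]; see also [19]. The new ingredient is a duality under which a single convex problem yields either a controller or a hard family of costs. It resembles the duality for Lovász's theta function [20], applied to the causal order of the network.

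Sections II and III contain the preliminaries and the problem. Section IV presents the main results, Section V solves two families of networks, and Section VI concludes. Theorem 2 is proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, $\jmath=\sqrt{-1}$, and $x_+=\max\{x,0\}$. The relations $\succeq$ and $\succ$ compare Hermitian matrices.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, $N\ge2$. An edge $(j,i)$ carries messages from $j$ to $i$ with a fixed delay. Let $d_{ij}$ be the least total delay of a path from $j$ to $i$. Thus $d_{ii}=0$ and $d_{il}\le d_{ij}+d_{jl}$.

### B. Convex Analysis

Two standard facts are used [14]. If $\varphi$ is convex with $L$-Lipschitz gradient, then

$$
(\nabla\varphi(x)-\nabla\varphi(y))^{\mathrm T}(x-y)\ge L^{-1}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2. \tag{1}
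$$

If $\varphi$ is also $\mu$-strongly convex, then $x\mapsto x-\nabla\varphi(x)/L$ is a contraction with factor $1-\mu/L$.

### C. Positive Kernels

A *kernel* is a finitely supported function $G:\mathbb R\to\mathbb R^{N\times N}$ with $G(-\tau)=G(\tau)^{\mathrm T}$. Its symbol is

$$
\hat G(s)=\sum_\tau G(\tau)e^{\tau s}.
$$

The kernel is *positive* if $\hat G(\jmath\omega)\succeq0$ for all real $\omega$, and *strictly positive* if $\hat G(\jmath\omega)\succ0$ for all real $\omega$. If $G$ is supported on $h\mathbb Z$ and $\hat G(\jmath\omega)\succeq\sigma I$, Parseval's identity shows that every finite block matrix $[G((k-l)h)]_{k,l}$ is $\succeq\sigma I$.

**Lemma 1.** *Let $G$ be a positive kernel and $\alpha,h>0$. There is a positive kernel $G^h$ on $h\mathbb Z$ with $\hat G^h(\alpha)=\hat G(\alpha)$ and the following properties. If $G_{ij}$ vanishes on $(d,\infty)$, then $G^h_{ij}$ vanishes on $(h\lceil d/h\rceil,\infty)$. Entries supported at $0$ are unchanged.*

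*Proof.* Let $S(t)=\sinh(\alpha(h-|t|)_+)/\sinh(\alpha h)$ and

$$
G^h(kh)=\sum_\tau G(\tau)S(kh-\tau).
$$

The function $S$ is a positive multiple of the autocorrelation of $e^{\alpha t}\mathbf 1_{[0,h]}(t)$. Hence $G*S$ is a continuous positive definite function, and its samples form a positive kernel. Moreover, $\sum_kS(kh-\tau)e^{\alpha kh}=e^{\alpha\tau}$, because both sides agree on $h\mathbb Z$ and solve $\phi''=\alpha^2\phi$ in between. This gives $\hat G^h(\alpha)=\hat G(\alpha)$. The other claims follow from $S(0)=1$ and $S(t)=0$ for $|t|\ge h$. ∎

**Lemma 2** (Fejér–Riesz; see [21]). *A positive kernel on $h\mathbb Z\cap[-Dh,Dh]$ has a factorization $\hat G(s)=Q(1/z)^{\mathrm T}Q(z)$, $z=e^{hs}$, where $Q$ is a real $N\times N$ polynomial matrix of degree at most $D$. If $G$ is strictly positive, $Q$ can be chosen invertible for $|z|\le1$.*

Given integers $D_{ij}\ge0$, let $\mathcal E$ be the finite-dimensional space of kernels $X$ on $h\mathbb Z$ with $X_{ij}(kh)=0$ unless $-D_{ji}\le k\le D_{ij}$. Put $\langle K,X\rangle=\sum_{i,j,\tau}K_{ij}(\tau)X_{ij}(\tau)$.

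**Lemma 3.** *Suppose $W\in\mathcal E$ and $\langle W,X\rangle>0$ for every nonzero positive $X\in\mathcal E$. Then some strictly positive kernel $K$ on $h\mathbb Z$ satisfies $K_{ij}(kh)=W_{ij}(kh)$ for $-D_{ji}\le k\le D_{ij}$.*

*Proof.* Let $\mathcal K$ be the orthogonal projection onto $\mathcal E$ of the convex cone of strictly positive kernels on $h\mathbb Z$. The pairing $\langle K,X\rangle$ is the mean of $\operatorname{tr}\hat K(\jmath\omega)\hat X(\jmath\omega)$ over a period. Therefore $X\in\mathcal E$ pairs nonnegatively with all of $\mathcal K$ if and only if $X$ is positive. For the "only if" part, use Fejér kernels to concentrate $\hat K$ near $\pm\omega$ on a negative direction of $\hat X(\jmath\omega)$ and its conjugate.

By the bipolar theorem, the closure of $\mathcal K$ is the dual of the cone of positive elements of $\mathcal E$. The hypothesis puts $W$ in the interior of this dual. A convex set in finite dimensions contains the interior of its closure, so $W\in\mathcal K$. ∎

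## III. Problem Formulation

The agents are

$$
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad i=1,\dots,N, \tag{2}
$$

with $x_i\in\mathbb R^{n_i}$ and $y_i\in\mathbb R^q$. Agent $i$ has access to its cost $f_i$ only through the reading $\nabla f_i(y_i(t))$. All outputs should converge to the minimizer $y^*$ of $\sum_if_i$.

**Assumption 1.** Each $f_i$ is $m_i$-strongly convex with $M_i$-Lipschitz gradient, where $0<m_i<M_i$.

Write $L_i=M_i-m_i$ and $m=\sum_im_i$. Costs satisfying Assumption 1 are called *normalized* if $\|\nabla f_i(0)\|\le1$ for all $i$.

**Assumption 2.** The digraph is strongly connected and its link delays are positive.

**Assumption 3.** Each $(A_i,B_i)$ is controllable, and there are matrices $\Psi_i,\Phi_i$ with $A_i\Psi_i+B_i\Phi_i=0$ and $C_i\Psi_i=I_q$.

*Remark 1.* The second condition says that every point of $\mathbb R^q$ is an equilibrium output. The design in [1] also needs $\Psi_i=B_i\Upsilon_i$ for some $\Upsilon_i$. In that case $C_i(sI-A_i)^{-1}B_i(s\Upsilon_i+\Phi_i)=I_q$, so the agent has no finite transmission zeros. Assumption 3 allows zeros anywhere except at the origin.

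For the converse, a controller is only required to respect the delays.

**Definition 1.** Fix the agents and all initial states. A controller is *admissible* if it produces continuous outputs for all costs satisfying Assumption 1 and has the following property. Let $y_1,\dots,y_N$ be the outputs under costs $f$, and let other costs $f'$ satisfy

$$
\nabla f'_j(y_j(s))=\nabla f_j(y_j(s))\quad\text{for all }j\text{ and }0\le s\le t-d_{ij}. \tag{3}
$$

Then agent $i$ has the same output at time $t$ under $f'$ as under $f$. The outputs are also required to be measurable in the parameters of any continuous finite-dimensional family of costs.

This covers well-posed deterministic distributed controllers with any memory, any messages and full knowledge of the network.

## IV. Main Results

### A. The critical rate

**Definition 2.** A *certificate at $\alpha>0$* for the delays $d$ is a positive kernel $G$ such that

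$$
G_{ij}(\tau)=0\ \text{ for }\tau>d_{ij},\qquad G_{ii}(0)\le L_i,\qquad \det\big(mI+\hat G(\alpha)\big)=0. \tag{4}
$$

The *critical rate* $\alpha^*$ is the infimum of the $\alpha$ at which a certificate exists.

Since $d_{ii}=0$, the diagonal of a certificate is supported at $0$. Two transformations will be used.

- *Scaling.* If $G$ is a certificate at $\alpha$ for $\lambda d$, then $\tau\mapsto G(\lambda\tau)$ is one at $\lambda\alpha$ for $d$.
- *Clock shift.* Replacing $\hat G_{ij}(s)$ by $e^{-a_is}\hat G_{ij}(s)e^{a_js}$ turns a certificate for $d_{ij}$ into one for $d_{ij}-a_i+a_j$, at the same $\alpha$.

**Lemma 4.** *Let $a_i,b_i\ge0$ satisfy $d_{ij}\le a_i+b_j$. If a certificate at $\alpha$ exists, then*

$$
m\le\sum_iL_i\sinh^2\frac{\alpha(a_i+b_i)}2. \tag{5}
$$

*Proof.* After the clock shift by $a$, column $j$ of the certificate vanishes beyond $a_j+b_j$. By Lemma 1, we may assume that $G$ is supported on $h\mathbb Z$ and that column $j$ vanishes beyond $\nu_jh$, where $\nu_j=\lceil(a_j+b_j)/h\rceil$.

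For $\epsilon>0$, write $\hat G+\epsilon I=Q(1/z)^{\mathrm T}Q(z)$ with $Q$ invertible on the closed unit disc. The inverse of $Q(1/z)^{\mathrm T}$ contains only nonpositive powers of $z$, so column $Q_j$ has degree at most $\nu_j$. At $z=e^{\alpha h}$, the matrix $Q(z)Q(1/z)^{\mathrm T}$ has the eigenvalue $\epsilon-m$. With a real unit eigenvector $v$,

$$
\epsilon-m=\sum_j\phi_j(e^{\alpha h}),\qquad \phi_j(z)=\big(v^{\mathrm T}Q_j(z)\big)\big(v^{\mathrm T}Q_j(1/z)\big).
$$

Each $\phi_j$ is a polynomial of degree at most $\nu_j$ in $(z+1/z)/2$, and $0\le\phi_j\le L_j+\epsilon$ on $|z|=1$. A real polynomial of degree at most $\nu$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh\nu x$ at the point $\cosh x$ (Chebyshev). Hence

$$
\phi_j(e^{\alpha h})\ge\tfrac12(L_j+\epsilon)(1-\cosh\alpha\nu_jh).
$$

Letting $\epsilon,h\to0$ gives (5). ∎

Lemma 4 shows that $\alpha^*>0$. To see that $\alpha^*<\infty$, take $\hat G_{11}=L_1$, $\hat G_{22}=L_2$ and $\hat G_{12}=\hat G_{21}=\sqrt{L_1L_2}\cosh hs$, with $h=\min\{d_{12},d_{21}\}$ and all other entries zero. Then $\det(mI+\hat G(\alpha))$ changes sign as $\alpha$ grows.

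### B. Distributed sampled-data controller

The absence of a certificate produces the coefficients of a controller.

**Lemma 5.** *Let $D_{ii}=0$, and let $D_{ij}\ge1$ be integers for $i\ne j$. Suppose there is no certificate at $\alpha$ for the delays $hD_{ij}$, and put $\rho=e^{-\alpha h}$. Then there are $w_i>0$, $\sigma>0$ and real numbers $\Gamma_{ij}(l)$, $l\ge0$, finitely many of them nonzero, such that:*

*(a) $\Gamma_{ij}(l)=0$ for $l<D_{ij}$, and $\Gamma_{ii}(0)>-1/L_i$.*

*(b) $\sum_l\Gamma_{ij}(l)=1/m$ for all $i,j$.*

*(c) For all $n$, all $q$ and all vectors $g_i(k)\in\mathbb R^q$,*

$$
\sum_{k=0}^n\sum_i\frac{w_i}{\rho^{2k}}\,g_i(k)^{\mathrm T}\Big(\frac{g_i(k)}{L_i}+(\Gamma*g)_i(k)\Big)\ge\sigma\|g\|_n^2, \tag{6}
$$

*where $(\Gamma*g)_i(k)=\sum_j\sum_{l=0}^k\Gamma_{ij}(l)g_j(k-l)$ and $\|g\|_n^2=\sum_{k=0}^n\sum_i\rho^{-2k}\|g_i(k)\|^2$.*

*Proof.* In this proof, $X(k)$ stands for $X(kh)$.

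*Step 1: Separation.* We claim that the convex problem

$$
X\in\mathcal E\text{ positive},\qquad \operatorname{tr}X(0)=1,\qquad
\ell_i(X):=\sum_j\hat X_{ij}(\alpha)+\frac m{L_i}X_{ii}(0)\le0\ \ \forall i \tag{7}
$$

is infeasible. Suppose $X$ solves it, and define $\xi_i\ge0$ by $m\xi_i^2=-\sum_j\hat X_{ij}(\alpha)$. Then $\xi_i^2\ge X_{ii}(0)/L_i$, so $\xi\ne0$. If $\xi_i=0$, positivity forces row and column $i$ of $X$ to vanish. Set $G_{ij}=X_{ij}/(\xi_i\xi_j)$ when $\xi_i\xi_j\neq0$, and $G_{ij}=0$ otherwise. Then $G$ is positive, $G_{ii}(0)\le L_i$ and $\hat G(\alpha)\xi=-m\xi$. This is a certificate, which proves the claim.

The positive $X\in\mathcal E$ with $\operatorname{tr}X(0)=1$ form a compact convex set. Its image under $(\ell_1,\dots,\ell_N)$ misses the nonpositive orthant. Hence $\sum_i\pi_i\ell_i>0$ on this set for some $\pi\ge0$. By compactness, we may perturb $\pi$ so that every $\pi_i>0$.

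Since $X_{ij}(k)=X_{ji}(-k)$, we have $2\sum_i\pi_i\ell_i(X)=\langle W,X\rangle$, where

$$
W_{ij}(k)=\pi_i\rho^{-k}+\pi_j\rho^k\quad(i\ne j,\ -D_{ji}\le k\le D_{ij}),\qquad W_{ii}(0)=2\pi_i\Big(1+\frac m{L_i}\Big).
$$

Lemma 3 extends these values to a strictly positive kernel $K$.

*Step 2: Filtering.* Define

$$
H(k)=(1+\rho^2)K(k)-\rho K(k-1)-\rho K(k+1).
$$

On the imaginary axis, $\hat H=|1-\rho e^{\jmath\omega h}|^2\hat K\succeq2\sigma I$ for some $\sigma>0$. The filter annihilates the sequences $\rho^{k}$ and $\rho^{-k}$. Thus $H_{ij}(k)=0$ for $i\ne j$ and $0\le k<D_{ij}$.

Let $F(0)=H(0)/2$ and $F(k)=H(k)$ for $k\ge1$. Telescoping gives

$$
\sum_{k\ge0}F(k)\rho^k=\frac{1-\rho^2}2K(0)+\frac\rho2\big(K(1)-K(-1)\big).
$$

For $i\ne j$, the three values of $K_{ij}$ on the right are those of $W_{ij}$, and the $(i,j)$ entry equals $(1-\rho^2)\pi_i$. Since $K_{ii}(1)=K_{ii}(-1)$, the $(i,i)$ entry equals $(1-\rho^2)\pi_i(1+m/L_i)$.

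*Step 3: The coefficients.* Put $w_i=(1-\rho^2)\pi_im$ and

$$
\Gamma_{ij}(l)=\frac{\rho^lF_{ij}(l)}{w_i}-\frac{\mathbf 1_{\{i=j,\ l=0\}}}{L_i}.
$$

Step 2 and $H_{ii}(0)>0$ give (a) and (b). With $\bar g(k)=\rho^{-k}g(k)$, the left side of (6) is

$$
\frac12\sum_{k,l=0}^n\sum_{i,j}H_{ij}(k-l)\,\bar g_i(k)^{\mathrm T}\bar g_j(l)\ge\sigma\|g\|_n^2. \qquad∎
$$

The controller runs with period $h+\varepsilon$. Agent $i$ keeps a set-point $r_i(k)$, starting from $r_i(-1)=y_i(0)$. Let $\underline\mu_i$ and $\bar\mu_i$ be the smaller and the larger of the positive numbers $1$ and $1+\Gamma_{ii}(0)L_i$. In period $k\ge0$, the agent computes

$$
\begin{aligned}
E_{i,k}(r)&=r+\Gamma_{ii}(0)\big(\nabla f_i(r)-m_ir\big)+\sum_j\sum_{l=1}^k\Gamma_{ij}(l)g_j(k-l),\\
r^0&=r_i(k-1),\qquad r^{\nu+1}=r^\nu-E_{i,k}(r^\nu)/\bar\mu_i\quad(0\le\nu<J),\\
r_i(k)&=r^J,\qquad g_i(k)=\nabla f_i(r_i(k))-m_ir_i(k).
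\end{aligned} \tag{8}
$$

To obtain these gradients, it visits the points $r^\nu$. The first $\varepsilon$ time units of the period are divided into $J$ slots of length $\Delta=\varepsilon/J$. On slot $\nu$, which starts at a time $t'$, the input is

$$
u_i(t)=\Phi_ir^{\nu+1}+B_i^{\mathrm T}e^{A_i^{\mathrm T}(t'+\Delta-t)}\,\mathcal W_i^{-1}e^{A_i\Delta}\big(\Psi_ir^{\nu+1}-x_i(t')\big), \tag{9}
$$

where $\mathcal W_i=\int_0^\Delta e^{A_it}B_iB_i^{\mathrm T}e^{A_i^{\mathrm T}t}dt$. This input gives $x_i(t'+\Delta)=\Psi_ir^{\nu+1}$. For the remaining $h$ time units, $u_i=\Phi_ir_i(k)$ holds the state fixed. The vector $g_i(k)$ is broadcast with its label $(i,k)$, and every agent forwards it on first receipt.

**Theorem 1.** *Suppose Assumptions 2 and 3 hold, and let $0<\alpha<\alpha^*$. There are parameters $h,\varepsilon,J,\Gamma$ for which (8)–(9) is admissible, and a constant $c$, such that*

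$$
\|x_i(t)-\Psi_iy^*\|+\|u_i(t)-\Phi_iy^*\|\le cR\,e^{-\alpha t},\qquad R=\|x(0)\|+\max_j\|\nabla f_j(0)\|, \tag{10}
$$

*for all costs satisfying Assumption 1 and all $x(0)$. The same form of bound holds for $\|y_i-y^*\|$ and $\|\dot y_i\|$. If each agent consists of $q$ decoupled copies of a fixed scalar-output system, then $c$ does not depend on $q$.*

*Proof.*

*Step 1: Parameters and timing.* Choose $\alpha_1\in(\alpha,\alpha^*)$. Let $D_{ij}=\lceil d_{ij}/h\rceil$ and $\lambda=\max_{i\ne j}hD_{ij}/d_{ij}$. Since $\lambda\to1$ as $h\to0$, we can fix $h$ with $\lambda\alpha_1<\alpha^*$. By scaling, there is no certificate at $\alpha_1$ for the delays $hD_{ij}$. Apply Lemma 5 with $\rho=e^{-\alpha_1h}$, and define $\varepsilon$ by $\alpha(h+\varepsilon)=\alpha_1h$.

For $j\ne i$, the vector $g_j(k)$ reaches agent $i$ at time

$$
k(h+\varepsilon)+\varepsilon+d_{ij}\le(k+D_{ij})(h+\varepsilon).
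$$

By (a), it is not needed earlier. The controller is therefore admissible.

*Step 2: The inner iteration.* The map $E_{i,k}$ is the gradient of a $\underline\mu_i$-strongly convex function and is $\bar\mu_i$-Lipschitz. Let $r^\sharp$ be its zero, and take $J$ so large that $\theta=\max_i(1-\underline\mu_i/\bar\mu_i)^J\le1/2$. From $\|r^J-r^\sharp\|\le\theta\|r^0-r^\sharp\|$ we get $\|r^0-r^\sharp\|\le2\|r^J-r^0\|$. Hence the residual $e_i(k)=E_{i,k}(r_i(k))$ and the intermediate points satisfy

$$
\|e_i(k)\|\le\eta\|r_i(k)-r_i(k-1)\|,\qquad \|r^\nu-r^0\|\le4\|r_i(k)-r_i(k-1)\|, \tag{11}
$$

where $\eta=2\theta\max_i\bar\mu_i$ tends to zero as $J\to\infty$.

*Step 3: The set-points.* Let $g_i^*=\nabla f_i(y^*)-m_iy^*$, $\tilde r_i=r_i-y^*$ and $\tilde g_i=g_i-g_i^*$. Since $\sum_jg_j^*=-my^*$, property (b) gives $y^*+\sum_{j,l}\Gamma_{ij}(l)g_j^*=0$. Subtracting this from the definition of $e_i(k)$ yields

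$$
\tilde r+\Gamma*\tilde g=e+o,\qquad o_i(k)=\sum_j\sum_{l>k}\Gamma_{ij}(l)g_j^*. \tag{12}
$$

The sequence $o$ has finite support. Also $\|y^*\|\le NR/m$, so $\|o\|_n$ and $\|\tilde r(-1)\|$ are $O(R)$, uniformly in $n$.

Inequality (1), applied to $f_i-\frac{m_i}2\|\cdot\|^2$, gives $\|\tilde g_i\|^2/L_i\le\tilde g_i^{\mathrm T}\tilde r_i$. Together with (6) and (12), it follows that

$$
\sigma\|\tilde g\|_n^2\le\max_iw_i\cdot\|\tilde g\|_n\|e+o\|_n.
$$

Using (12) again, $\|\tilde r\|_n\le c_1\|e+o\|_n$, where $c_1$ depends only on $\Gamma,w,\sigma,\rho$. By (11),

$$
\|e\|_n\le\eta(1+\rho^{-1})\|\tilde r\|_n+\eta\|\tilde r(-1)\|.
$$

Fix $J$ so that $c_1\eta(1+\rho^{-1})\le1/2$. Then $\|\tilde r\|_n=O(R)$ uniformly in $n$, and so $\|\tilde r(k)\|=O(R\rho^k)$.

*Step 4: The agents.* By (11), every point visited in period $k$ is within $O(R\rho^k)$ of $y^*$. On each slot, $x_i-\Psi_iy^*$ and $u_i-\Phi_iy^*$ are fixed bounded linear functions of $x_i(t')-\Psi_iy^*$ and $r^{\nu+1}-y^*$. Moreover, $x_i(t')=\Psi_ir^\nu$ in every slot except the very first. Since $\rho^k=e^{-\alpha k(h+\varepsilon)}$, estimate (10) follows. It bounds $\dot y_i$ because $A_i\Psi_i+B_i\Phi_i=0$. For decoupled copies, all matrices involved have the form $(\cdot)\otimes I_q$, so no constant depends on $q$. ∎

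*Remark 2.* If $(A_i,C_i)$ is observable, output feedback suffices. The state $x_i(t')$ in (9) is then a known linear function of the input and output over the preceding $\Delta$ time units. The agents wait for one slot with zero input and then proceed as above.

*Remark 3.* Early messages can be buffered, so Theorem 1 only needs upper bounds on the delays. Since $\alpha^*$ scales inversely with $d$, every rate is achievable in the delay-free setting of [1]. The agent dynamics affect the constant $c$, which may be large because the slots are short.

### C. Optimality among all controllers

**Theorem 2.** *Suppose Assumption 2 holds, and let $\alpha>\alpha^*$. There is $c_0>0$ such that for every $T>0$ there is $q_0$ with the following property. Let $q\ge q_0$. Take any agents and any admissible controller whose outputs on $[0,T]$, for all normalized costs, are bounded by $q^{1/5}$ and are Lipschitz in time with constant $e^{\sqrt q}$. Then some normalized costs give*

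$$
\max_i\|y_i(T)-y^*\|\ge c_0e^{-\alpha T}.
$$

*Proof.* See the Appendix. ∎

**Corollary 1.** *Let Assumption 2 hold, and let each agent consist of $q$ copies of a fixed scalar-output system satisfying Assumption 3. Call $\alpha$ a dimension-free rate if there is $c$ such that, for every $q$, some admissible controller gives $\|y_i(t)-y^*\|\le ce^{-\alpha t}$ and $\|\dot y_i(t)\|\le c$ from $x(0)=0$ for all normalized costs. The supremum of the dimension-free rates is $\alpha^*$.*

*Proof.* Theorem 1 gives every rate below $\alpha^*$. Suppose $\alpha>\alpha^*$ were dimension-free. Apply Theorem 2 at some $\alpha'\in(\alpha^*,\alpha)$, with $T$ so large that $c_0e^{-\alpha'T}>ce^{-\alpha T}$. Its hypotheses hold for large $q$ because $\|y_i\|\le c+N/m$. This is a contradiction. ∎

*Remark 4.* Suppose all $d_{ij}=hD_{ij}$ are multiples of $h$. Then a certificate at $\alpha$ exists if and only if (7) is feasible. One direction is in the proof of Lemma 5. For the other, apply Lemma 1, take $\xi\ne0$ with $\hat G(\alpha)\xi=-m\xi$, and normalize $X_{ij}=\xi_i\xi_jG_{ij}$.

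By Lemma 2, a positive $X$ is obtained by summing the block diagonals of a positive semidefinite matrix of size $N(1+\max D_{ij})$. Thus (7) is a semidefinite program. If it is infeasible at $\alpha$, the proof of Theorem 1 achieves every smaller rate, so $\alpha\le\alpha^*$ by Corollary 1. Hence bisection finds $\alpha^*$.

*Remark 5.* Theorem 2 makes no claim about $t\to\infty$ in a fixed dimension. There, an agent may learn enough about its cost to transmit a model of it. For a quadratic cost, $q+1$ readings suffice.

## V. Illustrative Examples

**Example 1 (trees).** Suppose $d$ is the delay matrix of a finite tree with two-way links. The two delays of a link may differ, and the tree may contain relay vertices without costs. Regard each link as a segment whose points divide both delays in the same proportion. For a point $p$ of the tree, let $a_i$ be the delay from $p$ to agent $i$, let $b_i$ be the return delay, and put $\tau_i(p)=(a_i+b_i)/2$. Then $\alpha^*$ is the unique positive solution of

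$$
\min_p\ \sum_i(M_i-m_i)\sinh^2\big(\alpha\tau_i(p)\big)=\sum_im_i. \tag{13}
$$

To prove this, note that the left side is continuous and increases strictly from $0$ to $\infty$. Since $d_{ij}\le a_i+b_j$, Lemma 4 excludes certificates below the solution $\alpha$. It remains to build one at $\alpha$.

Fix a minimizer $p$, and group the agents by the branch of the tree at $p$ that contains them. An agent located at $p$ forms its own group. Give each group the weight $\sum L_i\sinh(2\alpha\tau_i)$, summed over its members. Moving $p$ into a branch cannot decrease the objective, so no weight exceeds the sum of the others. The weights are therefore the side lengths of a closed, possibly degenerate, planar polygon. Hence there are unit vectors $v_i$ in a plane, constant on each group, with

$$
\sum_iL_i\sinh(2\alpha\tau_i)\,v_i=0.
$$

Let $v_0$ be a unit normal to that plane, and set

$$
P_i(s)=\sqrt{L_i}\,e^{(b_i-a_i)s/2}\big(\cosh(\tau_is)\,v_i+\sinh(\tau_is)\,v_0\big),\qquad \hat G_{ij}(s)=P_i(-s)^{\mathrm T}P_j(s).
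$$

This kernel is positive. With $\gamma=v_i^{\mathrm T}v_j$,

$$
\hat G_{ij}(s)=\frac{\sqrt{L_iL_j}}4\Big[(1+\gamma)\big(e^{(a_i-a_j)s}+e^{(b_j-b_i)s}\big)-(1-\gamma)\big(e^{(a_i+b_j)s}+e^{-(a_j+b_i)s}\big)\Big].
$$

The first two exponents are at most $d_{ij}$ by the triangle inequality. The last two occur only for different groups, where $a_i+b_j=d_{ij}$. Also $\hat G_{ii}=L_i$.

Finally, the nonzero vector with entries $\xi_j=-P_j(-\alpha)^{\mathrm T}v_0$ satisfies $\sum_jP_j(\alpha)\xi_j=mv_0$. Therefore $\hat G(\alpha)\xi=-m\xi$, which proves (13). ∎

A complete graph with common delay $d$ has the delay matrix of a star with a relay at its center. For identical bounds with $\kappa=M_i/m_i$, equation (13) gives

$$
e^{-\alpha^*d}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

This is the known factor of Peaceman–Rachford splitting [22].

**Example 2 (directed rings).** Consider the ring $1\to2\to\cdots\to N\to1$ with total delay $\tau$, and suppose $L_i=L$ for all $i$. However $\tau$ is distributed over the links, $\alpha^*$ is the unique positive solution of

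$$
\frac{\sinh(\alpha\tau)}{\sinh(\alpha\tau/N)}=N+\frac{2m}L. \tag{14}
$$

To prove this, put $\beta=\alpha\tau/N$. Over unit vectors $c\in\mathbb R^N$, the minimum of $(\sum_nc_ne^{\beta n})(\sum_nc_ne^{-\beta n})$ is the least eigenvalue of a symmetric matrix of rank two. It equals

$$
-\Lambda(\alpha),\qquad \Lambda(\alpha)=\frac12\Big(\frac{\sinh N\beta}{\sinh\beta}-N\Big).
$$

The function $\Lambda$ increases from $0$ to $\infty$, and (14) reads $L\Lambda(\alpha)=m$.

Take a certificate at $\alpha$. Shift clocks so that all the delay lies on the link $N\to1$, apply Lemma 1 with $h=\tau$, and shift again so that the link delays are equal. Now $G_{ij}$ is supported on the points $r\tau/N$ with $|r|<N$ and $r\equiv i-j\pmod N$.

Let $\xi$ be a real unit vector with $\hat G(\alpha)\xi=-m\xi$. The scalar kernel $\xi^{\mathrm T}G\xi$ is positive, and its value at $0$ is at most $L$. By Lemma 2, it is the autocorrelation of a vector in $\mathbb R^N$ of squared norm at most $L$. Its symbol at $\alpha$ equals $-m$, so $m\le L\Lambda(\alpha)$.

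Conversely, let $\alpha$ solve (14) and let $c$ be a minimizing unit vector, extended by zero. For equal link delays, define $G_{ij}(r\tau/N)=L\sum_nc_nc_{n+r}$ when $r\equiv i-j\pmod N$, and let $G$ vanish elsewhere. The symbol is circulant. Its eigenvalues on the imaginary axis have the form $L|\sum_nc_ne^{\jmath n\vartheta}|^2$, and its row sums at $\alpha$ equal $-L\Lambda(\alpha)=-m$. So $G$ is a certificate, and a clock shift transfers it to the given delays. ∎

## VI. Conclusion

For smooth strongly convex costs and unconstrained inputs, the best dimension-free rate of optimal output consensus has been determined on every strongly connected digraph with link delays. It depends only on the delays, the curvature gaps $M_i-m_i$ and the total strong convexity $\sum_im_i$. Controllable agents that can hold constant outputs approach it whatever their poles and zeros. The controller is designed from global data, and it relays $N$ vectors per period. The optimal rate under input bounds, finite link capacities or delayed gradient readings is not determined here.

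## Appendix: Proof of Theorem 2

*Step 1: A certificate on a lattice.* Take a certificate at some $\alpha_1<\alpha$. Apply Lemma 1 with a small step, and then scale time by the factor $\lambda$ defined in the proof of Theorem 1. This gives a certificate $G$ for $d$ at some $\alpha_2\le\alpha$, supported on $h\mathbb Z\cap[-Dh,Dh]$ for some $h>0$ and some integer $D\ge1$. Let $\rho=e^{-\alpha_2h}$ and $\bar L=\max_iL_i$. Choose a real $\xi\ne0$ with $\hat G(\alpha_2)\xi=-m\xi$.

For $n\ge2D$, put $n'=N(n+1)$. By positivity, whenever $q\ge n'$ there are vectors $p_{i,k}\in\mathbb R^q$, $0\le k\le n$, with $p_{i,k}^{\mathrm T}p_{j,l}=G_{ij}((k-l)h)$. In particular,

$$
\|p_{i,k}\|^2\le L_i,\qquad p_{i,k}\perp p_{j,l}\ \text{ if }(k-l)h>d_{ij}. \tag{15}
$$

Rotate all these vectors by one uniformly random orthogonal matrix. Define

$$
y^\circ=-\frac1m\sum_{j,l}\xi_j\rho^lp_{j,l},\qquad \beta_{i,k}=\xi_i\rho^k-p_{i,k}^{\mathrm T}y^\circ.
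$$

The numbers $\beta_{i,k}$ do not depend on the rotation. The eigenvalue equation gives $\beta_{i,k}=0$ for $D\le k\le n-D$. For every $k$ we have $|\beta_{i,k}|\le c_2\|\xi\|\rho^k$, with $c_2$ independent of $n$. Scale $\xi$ so that $c_2\|\xi\|D\sqrt{\bar L}\le1$.

*Step 2: The costs.* For $\delta>0$, let $\psi(x)=\frac12(|x|-\delta)_+^2$. For a set $\mathcal A$ of pairs $(i,k)$, define

$$
f_i^{\mathcal A}(y)=\frac{m_i}2\|y\|^2+\sum_{k:\,(i,k)\in\mathcal A}\Big[\psi(p_{i,k}^{\mathrm T}y)+\mathbf 1_{\{k<D\}}\,\beta_{i,k}\,p_{i,k}^{\mathrm T}y\Big].
$$

For fixed $i$, the vectors $p_{i,k}$ are orthogonal by (15). The function $\psi$ is convex with a $1$-Lipschitz derivative. Hence every $f^{\mathcal A}$ satisfies Assumption 1, and the scaling of $\xi$ makes it normalized.

Let $f$ be the costs that contain all pairs, and let $y^*$ be their minimizer. Then

$$
\sum_i\nabla f_i(y^\circ)=\sum_{i,k}\big(\psi'(p_{i,k}^{\mathrm T}y^\circ)-p_{i,k}^{\mathrm T}y^\circ\big)p_{i,k}-\sum_i\sum_{k>n-D}\beta_{i,k}p_{i,k}.
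$$

Since $|\psi'(x)-x|\le\delta$, strong convexity gives

$$
m\|y^*-y^\circ\|\le n'\delta\sqrt{\bar L}+N\rho^{n-D}.
$$

Fix $i_0$ with $\xi_{i_0}\ne0$, and let $k_0$ be the least integer with $(k_0-D)h>T$. Choose $n\ge k_0+D$ large and then $\delta$ small, independently of $q$, so that

$$
\sqrt{\bar L}\,\|y^*-y^\circ\|+\delta\le\tfrac12|\xi_{i_0}|\rho^{k_0}. \tag{16}
$$

*Step 3: A good rotation.* Let $Z=\lceil2T\sqrt{\bar L}\,e^{\sqrt q}/\delta\rceil$ and $t_r=rT/Z$ for $0\le r\le Z$. By the speed bound, for any normalized costs, each inner product $p_{j,k}^{\mathrm T}y_j(t)$ changes by at most $\delta/2$ on each interval $[t_r,t_{r+1}]$. Put

$$
\mathcal A_i(t)=\{(j,l):(l-D)h+d_{ij}\le t\}.
$$

Let $\hat y_{i,r}$ be the output of agent $i$ at time $t_r$ under the costs $f^{\mathcal A_i(t_r)}$. It is a function of the vectors indexed by $\mathcal A_i(t_r)$, and $\|\hat y_{i,r}\|\le q^{1/5}$.

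Suppose $(k-D)h>t_r$. By (15), $p_{i,k}$ is orthogonal to all those vectors. Conditionally on them, it is uniform on a sphere of radius at most $\sqrt{\bar L}$ in their orthogonal complement, which has dimension at least $q-n'$. A uniform unit vector in $\mathbb R^\nu$ has a component larger than $\epsilon$ in absolute value along a fixed direction with probability at most $2e^{-\nu\epsilon^2/2}$ [23]. Therefore

$$
|p_{i,k}^{\mathrm T}\hat y_{i,r}|\le\delta/2\quad\text{for all }i,k,r\text{ with }(k-D)h>t_r, \tag{17}
$$

except with probability at most

$$
2n'(Z+1)\exp\Big(-\frac{(q-n')\delta^2}{8\bar Lq^{2/5}}\Big).
$$

This tends to zero as $q\to\infty$. Choose $q_0$ so that it is below $1$ for $q\ge q_0$, and fix a rotation satisfying (17).

*Step 4: Later terms cannot be detected.* We prove by induction on $r$ that, for every $i$ and every $\mathcal A\supseteq\mathcal A_i(t_r)$, the output $y_i^{\mathcal A}$ under $f^{\mathcal A}$ satisfies

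$$
y_i^{\mathcal A}(t_r)=\hat y_{i,r}. \tag{18}
$$

For $r=0$, this holds because the initial outputs do not depend on the costs.

Let $r\ge1$. Fix $j$ and $0\le s\le t_r-d_{ij}$, and choose $r'<r$ with $t_{r'}\le s\le t_{r'+1}$. The triangle inequality gives $\mathcal A_j(t_{r'})\subseteq\mathcal A_i(t_r)\subseteq\mathcal A$. By induction, $y_j^{\mathcal A}(t_{r'})=\hat y_{j,r'}$.

Consider a pair $(j,k)\in\mathcal A\setminus\mathcal A_i(t_r)$. It satisfies

$$
(k-D)h>t_r-d_{ij}\ge t_{r'}\ge0.
$$

Thus it carries no linear term. By (17) and the choice of the grid, $|p_{j,k}^{\mathrm T}y_j^{\mathcal A}(s)|\le\delta$, so $\psi'$ vanishes there. Consequently, $f_j^{\mathcal A}$ and $f_j^{\mathcal A_i(t_r)}$ have the same gradient at $y_j^{\mathcal A}(s)$. This is condition (3), and admissibility yields (18).

*Step 5: The error at time $T$.* Apply (18) to the full costs $f$ with $r=Z$. By (17), $|p_{i_0,k_0}^{\mathrm T}y_{i_0}(T)|\le\delta/2$. On the other hand, $p_{i_0,k_0}^{\mathrm T}y^\circ=\xi_{i_0}\rho^{k_0}$ because $\beta_{i_0,k_0}=0$. With (16),

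$$
\|y_{i_0}(T)-y^*\|\ge\frac{|\xi_{i_0}|\rho^{k_0}}{2\sqrt{\bar L}}\ge\frac{|\xi_{i_0}|\rho^{D+1}}{2\sqrt{\bar L}}\,e^{-\alpha T}.
$$

The factor in front of $e^{-\alpha T}$ does not depend on $T$, $q$, the agents or the controller. ∎
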